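# The worst-case simulation cost of multilevel Monte Carlo learning for basket calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Monte Carlo learning approximates a parameter-to-price map by a sum of neural networks, one per discretization level, trained on single simulated payoffs. Under hypotheses on the training, Gerstner, Harrach, Roth and Simon bound the cost of accuracy $\epsilon$ by $\epsilon^{-5}$ for one level and by as little as $\epsilon^{-3}$ for several. We determine the optimal exponents for basket calls on a fixed number $d\ge2$ of assets. The worst case is taken over nonnegative models with a second moment bound that are simulated with strong order $\beta/2$. Only simulation is charged. The learner may choose its training baskets adaptively, including long–short ones, but it observes each path through at most $k\le d$ baskets. The optimal multilevel cost exponent is
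$$\max\Big\{2,\ \frac2\beta,\ \frac{4d-2k+4/\beta}{d+3}\Big\}.$$
Upper and lower bounds agree up to constants, or up to logarithms when the maximum is attained more than once. The third term comes from an intermediate level and has no counterpart in the computation of a single price. For strong order one, $k=1$ and $d\ge5$, the optimal cost is of order $\epsilon^{-5+14/(d+3)}$ with one level and $\epsilon^{-4+12/(d+3)}$ with several. In this setting, no network or optimizer attains $\epsilon^{-3}$ for ten or more assets.

**Keywords:** deep learning, multilevel Monte Carlo, lower bounds, basket options, tomography

## 1 Introduction

Consider $d\ge2$ assets driven by a stochastic differential equation (SDE), with terminal prices $S_i(T)=S_i(0)X_i$. We assume that the return vector $X\in[0,\infty)^d$ does not depend on the initial prices, as in the Black–Scholes model and the usual stochastic volatility models. If $w_i$ is the amount initially invested in asset $i$, the undiscounted price of the basket call with strike $K$ is
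$$\bar P(y)=\mathbb E\,(w\cdot X-K)^+,\qquad y=(w,K)\in Y.\tag{1.1}$$
Here $Y\subset(0,\infty)^{d+1}$ is a compact box with nonempty interior.

A numerical scheme with step-width $h_l=2^{-l}$ produces an approximation $X_l$ of $X$ at a cost of order $h_l^{-1}$. With $P_l(y)=(w\cdot X_l-K)^+$, the level estimators are
$$\hat Y_0=P_0,\qquad \hat Y_l=P_l-P_{l-1}\quad(l\ge1),\tag{1.2}$$
where both terms use the same path. If the scheme has strong order $\beta/2$, the method of Giles (2008) computes one price to accuracy $\epsilon$ at cost $\mathcal O(\epsilon^{-\max\{2,2/\beta\}})$, with a logarithmic factor for $\beta=1$.

Beck et al. (2018) learn a whole price map by training a network on payoffs of single paths at random inputs. Gerstner et al. (2021) train one network $\mathcal N_l$ on each level estimator and return $\hat{\mathcal N}=\sum_l\mathcal N_l$. They assume convergence rates for the training and derive the cost $\epsilon^{-5}$ for one level. For several levels and weak order one they obtain, up to logarithms, $\epsilon^{-4}$ when only the batch-sizes profit from the levels, and $\epsilon^{-3.5}$ or $\epsilon^{-3}$ under stronger assumptions. They leave open which rates can actually hold.

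We answer this question for (1.1), in the worst case over all models with a given moment bound and strong error bound. The map (1.1) is an average of single ReLU neurons, so it is easy for a network to represent. The obstruction lies in the training data: a payoff locates $X_l$ only up to a hyperplane. Our main result, Theorem 2.5, gives the optimal cost exponent for every $d\ge2$, every $\beta>0$ and every number $k\le d$ of baskets per path. The lower bound covers all adaptive learners. The upper bound uses one network per level, fitted by thresholding rather than by gradient descent.

Berner et al. (2020) and Gonon (2021) prove upper bounds for learning Black–Scholes type prices. Heinrich and Sindambiwe (1999) study the complexity of parametric integration when samples may be reused at any number of parameters. Lim and Zhang (2026) recover a law from quoted basket prices and identify the pricing error with a Sobolev norm of order $-(d+3)/2$. Our Lemma A.1 is a one-sided form of their identity.

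The same order governs the entropy of shallow ReLU networks (Siegel and Xu, 2024). Regression on that class with independent Gaussian noise needs about $\epsilon^{-(4d+6)/(d+3)}$ samples (Parhi and Nowak, 2023). This gives no lower bound here, because the noise of a simulated payoff carries information on the model. Indeed, our exponent for $\beta=2$ is smaller.

Observing one projection per sample is the setting of emission tomography (Johnstone and Silverman, 1990) and of random coefficient models (Hoderlein et al., 2010; Lim et al., 2025; Cholaquidis, 2026). The information count in Section 1.1.1 is familiar from that literature, which treats exact samples in random directions. Here the learner buys coupled approximations of different cost, and it may inspect a path coarsely before refining it. To our knowledge, the complexity of this problem has not been determined before.

Section 1.1 explains the exponents informally. Section 2 defines the learning problem and states the results for one level and for several. Section 3 treats derivative labels, smooth coefficients and a single fixed model, and Section 4 concludes. Background and proofs are in the appendix.

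### 1.1 Introductory example

Take strong order one ($\beta=2$), as for the Milstein scheme, and one basket per path. The reasoning in this subsection is heuristic and is not used in the proofs.

#### 1.1.1 Single-level learning example

Divide the range of $X$ into $N^d$ cells. Rearranging the mass within the cells at random changes the price map by about $N^{-(d+3)/2}$. The learner therefore needs about one bit per cell, with $N\approx\epsilon^{-2/(d+3)}$.

A hyperplane crosses $N^{d-1}$ cells, so one payoff carries only about $N^{-(d-1)}$ bits. Hence $N^{2d-1}$ paths are needed. On a single level the bias forces $h_l\approx\epsilon$, and the cost is $\epsilon^{-1}N^{2d-1}$.

#### 1.1.2 Multilevel learning example

With several levels, a small number of fine paths removes the bias. The $N^{2d-1}$ paths must still be accurate to within one cell, which requires $h_l\approx1/N$. The cost becomes $N^{2d}$. Table 1.1 lists the exponents proved in Section 2.

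| $d$ | 2 | 5 | 10 | 25 | 100 | limit |
|---|---|---|---|---|---|---|
| single-level, $\beta=2$ | 3 | 3.25 | 3.92 | 4.50 | 4.86 | 5 |
| multilevel, $\beta=2$ | 2 | 2.50 | 3.08 | 3.57 | 3.88 | 4 |
| multilevel, $\beta=1$ | 2 | 2.75 | 3.23 | 3.64 | 3.90 | 4 |

*Table 1.1: Optimal worst-case cost exponents for one basket per path, rounded.*

## 2 Neural network training

We first specify the models and the admissible training procedures. Throughout, $d\ge2$, $1\le k\le d$ and $\beta>0$ are fixed, and $R\ge R_0(Y)$, with $R_0$ defined in Appendix B.2. The letters $c,C$ denote positive constants that depend only on $d,k,\beta,R,Y$. All bounds are for sufficiently small $\epsilon$.

**Definition 2.1.** The class $\mathcal M_\beta$ consists of all joint laws of random vectors $X,X_0,X_1,\dots$ in $[0,\infty)^d$ such that
$$\mathbb E|X|^2\le R^2,\qquad \mathbb E|X-X_l|^2\le R^2h_l^\beta\quad(l\ge0).$$

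A scheme can always be made nonnegative by taking positive parts, which does not increase its error. On $\mathcal M_\beta$ the level estimators have variance $\mathcal O(h_l^\beta)$.

**Definition 2.2.** A *$k$-learner* has access to independent copies $(X_l^{(n)})_{l\ge0}$, $n\ge1$, called paths. In each step it selects a path $n$, a level $l$ and a vector $w\in\mathbb R^d$, and it receives $w\cdot X_l^{(n)}$ at cost $h_l^{-1}$. It may use at most $k$ different vectors $w$ on each path. Its decisions are measurable functions of the earlier answers and of independent randomness. It stops almost surely and returns $\hat{\mathcal N}\in L^1(Y)$.

Its *cost* on a class of models is the supremum of its expected total cost. It has *accuracy* $\epsilon$ if, for every model in the class,
$$\mathbb E\big[\|\bar P-\hat{\mathcal N}\|_{L^1(Y)}^2\big]\le\epsilon^2.\tag{2.1}$$

The criterion (2.1) is that of Gerstner et al. An answer determines $P_l(w,K)$ for every strike, and conversely it equals $P_l(w,0)-P_l(-w,0)$. Training on (1.2) is thus a $1$-learner, whatever the architecture and the optimizer. With batch-sizes $M_l$ and $K_l$ training steps, its cost is of order $\sum_lh_l^{-1}M_lK_l$, the quantity bounded in their complexity theorem.

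### 2.1 Single-level: error sources and complexity

A learner is *single-level* if all its queries use one level that is fixed in advance. The discretization error determines this level, and the statistical error determines the number of paths. The two costs multiply.

**Proposition 2.3.** *Let*
$$p_{\rm sl}=\frac2\beta+\max\Big\{2,\frac{4d-2k}{d+3}\Big\}.$$
*Every single-level $k$-learner with accuracy $\epsilon$ on $\mathcal M_\beta$ has cost at least $c\epsilon^{-p_{\rm sl}}$. Some such learner has cost at most $C\epsilon^{-p_{\rm sl}}$ if $k\ne d-3$, and at most $C\epsilon^{-p_{\rm sl}}|\log\epsilon|^C$ if $k=d-3$.*

*Proof.* See Appendix B.

### 2.2 Multilevel Monte Carlo training

#### 2.2.1 Error decomposition

We split the error by level and by spatial scale. Let $\mu_0$ be the law of $X_0$. For $l\ge1$, let $\mu_l$ be the law of $X_l$ minus the law of $X_{l-1}$. Put $x_l=\int x\,d\mu_l$.

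The set of $x\in[0,\infty)^d$ with $w\cdot x\le K$ for some $(w,K)\in Y$ is bounded. Choose $\chi\in C_c^\infty(\mathbb R^d)$ equal to one on this set. Put–call parity gives
$$\mathbb E\hat Y_l(y)=w\cdot x_l-K\mathbf 1_{\{l=0\}}+\int(K-w\cdot x)^+\chi(x)\,d\mu_l(x).\tag{2.2}$$

Fix an orthonormal Daubechies wavelet basis of $L^2(\mathbb R^d)$ with generators in $C_c^{d+3}$. Write its elements as $2^{jd/2}\psi_\lambda$, where $\psi_\lambda(x)=\psi(2^jx-\mathbf m)$ with $j\ge0$, $\mathbf m\in\mathbb Z^d$ and $\psi$ a generator. The scaling function occurs only for $j=0$.

Let $\Lambda_j$ index the elements of scale $j$ whose support meets that of $\chi$. Then $|\Lambda_j|\le C2^{jd}$. The *block* $(l,j)$ is the vector
$$v_{l,j}=\Big(\int\psi_\lambda\,d\mu_l\Big)_{\lambda\in\Lambda_j}.$$

Suppose that estimates $\hat x_l$ and $\hat v_{l,j}$ are given, only finitely many of them nonzero. Define $\mathcal N_l$ by the right-hand side of (2.2), with $x_l$ replaced by $\hat x_l$ and $\mu_l$ replaced by
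$$d\hat\mu_l=\sum_j\sum_{\lambda\in\Lambda_j}(\hat v_{l,j})_\lambda\,2^{jd}\psi_\lambda\,dx.$$
A Riemann sum turns $\mathcal N_l$ into a ReLU network with one hidden layer, with arbitrarily small error and no further simulation.

**Lemma 2.4.** *With Euclidean norms on the right,*
$$\Big\|\bar P-\sum_l\mathcal N_l\Big\|_{L^1(Y)}\le C\sum_{l\ge0}\Big(|x_l-\hat x_l|+\sum_{j\ge0}2^{-3j/2}|v_{l,j}-\hat v_{l,j}|\Big).$$

*Proof.* See Appendix B.

#### 2.2.2 Complexity theorem

**Theorem 2.5.** *Let*
$$p_*=\frac{4d-2k+4/\beta}{d+3},\qquad p=\max\Big\{2,\frac2\beta,p_*\Big\}.$$

*(a) Every $k$-learner with accuracy $\epsilon$ on $\mathcal M_\beta$ has cost at least $c\epsilon^{-p}$.*

*(b) There is such a learner with non-adaptive queries that fits each $\mathcal N_l$ separately. Its cost is at most $C\epsilon^{-p}$ if exactly one of the three terms attains the maximum, and at most $C\epsilon^{-p}|\log\epsilon|^C$ otherwise.*

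*(c) For every learner as in (a), there is a model in $\mathcal M_\beta$ on which it queries, in expectation, at least $c\epsilon^{-(4d-2k)/(d+3)}$ paths at step-widths $h_l\le C\epsilon^{4/(\beta(d+3))}$.*

*Proof.* See Appendix B.

#### 2.2.3 Consequences

For $k=1$ and $\beta=2$ we have $p_*=4-12/(d+3)$. On $\mathcal M_2$, the cost $\epsilon^{-3}$ is therefore impossible for $d\ge10$, and $\epsilon^{-3.5}$ is impossible for $d\ge22$, even with logarithmic factors. The exponents $5$ and $4$ of Gerstner et al. are exactly the smallest single-level and multilevel exponents that are valid on this class for every $d$.

The three terms of $p$ belong to the coarsest level, the finest level and an intermediate level. The third is strictly the largest precisely when
$$d-k+\frac2\beta>3\qquad\text{and}\qquad\beta>\frac{d+1}{2d-k}.$$
In this regime, part (c) shows that the work cannot be moved to coarser levels. The lower bound would persist if all levels coarser than those in (c) were free.

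The familiar threshold $\beta=1$ also loses its role. For $d\ge k+3$, the exponent decreases strictly in $\beta$ on all of $(0,\infty)$, so no finite strong order removes the cost of discretization. For $d\ge k+2$, no logarithm appears at $\beta=1$.

## 3 Extensions

### 3.1 Optimal $k$ and derivative labels

Gerstner et al. suggest averaging several paths per input. Such a procedure is still a $1$-learner, so the lower bounds apply to it. Using several inputs per path does help. For $\beta=2$, Theorem 2.5 gives the cost $\mathcal O(\epsilon^{-2})$ if $k\ge d-1$, and a strictly larger exponent if $k\le d-3$.

Huge and Savine (2020) train on pathwise derivatives. For $w\in(0,\infty)^d$ we have $\nabla_wP_l(w,0)=X_l$, so one such label supplies the information of $k=d$ baskets. If it costs a constant multiple of a payoff, the optimal cost on $\mathcal M_2$ for $d\ge4$ falls from $\epsilon^{-4+12/(d+3)}$ to $\epsilon^{-2}$.

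### 3.2 Smooth coefficients

The models behind $p_*$ are SDEs with additive noise, discretized by the Milstein scheme. Some of their coefficients act only during a short time window. The limiting exponent $4$ does not depend on this feature.

**Corollary 3.1.** *For every integer $r\ge1$ there is a family of models in $\mathcal M_\beta$ with the following properties.*

- *$X$ is a function of the terminal state of an SDE on $[0,2]$ with additive noise, whose coefficients are constant in time on $[0,1)$ and on $[1,2)$.*
- *This function and the drift have uniformly bounded state derivatives up to order $r$, and the Milstein scheme is exact on every level.*
- *Every $k$-learner with accuracy $\epsilon$ on the family has cost at least $c_r\,\epsilon^{-(4d-2k+4r)/(d+3+2r)}$.*

*Proof.* See Appendix B.

For fixed $k$ and $r$, this exponent tends to $4$ as $d\to\infty$.

### 3.3 A single model

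Allowing the error constant to depend on the model does not remove the obstruction.

**Corollary 3.2.** *Let $p'<p_*$, and let $\mathcal A_1,\mathcal A_2,\dots$ be $k$-learners whose costs on $\mathcal M_\beta$ are $\mathcal O(2^{ip'})$. Then there is one model in $\mathcal M_\beta$ on which the $L^1(Y)$ error of $\mathcal A_i$ exceeds $i\,2^{-i}$ with probability tending to one.*

*Proof.* See Appendix B.

## 4 Conclusion

For basket calls on $\mathcal M_\beta$, training one network per level attains the optimal exponent of the simulation cost. With one basket per path and many assets, that exponent is close to four, and the dominant work lies on an intermediate level. A substantial further saving requires labels that reveal more of each path.

These are worst-case results with constants that depend on $d$. A very smooth subclass, such as the non-degenerate Black–Scholes models, may be much cheaper to learn. We have not determined the logarithmic factors in the borderline cases or counted the arithmetic of the fitting. We also do not know whether gradient descent, or training on long-only baskets, can attain the upper bound.

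## Appendix A. Mathematical background

We collect three lemmas and the standard inequalities needed later. From now on,
$$s=\frac{d+3}2,\qquad q=1-\frac kd,$$
and $\mathcal F\nu(\xi)=\int e^{-\mathrm i\xi\cdot x}d\nu(x)$ denotes the Fourier transform.

### A.1 Prices and Sobolev norms

**Lemma A.1.** *Let $V(t)=t^+$ or $V(t)=(-t)^+$. For finite signed measures $\nu$ supported in a fixed ball,*
$$\Big\|\int V(w\cdot x-K)\,d\nu(x)\Big\|_{L^1(Y)}\le C\|\nu\|_{H^{-s}}.$$

*Proof.* Only a bounded range of arguments of $V$ occurs. Multiply $V$ by a smooth cutoff equal to one on this range. The Fourier transform of the product is $\mathcal O((1+|\tau|)^{-2})$. By Cauchy–Schwarz and Plancherel's identity in $K$, the square of the left-hand side is at most
$$C\int_{\mathbb R}(1+|\tau|)^{-4}\int_{c\le|w|\le C}|\mathcal F\nu(\tau w)|^2\,dw\,d\tau.$$
For $|\tau|\ge1$, substitute $\xi=\tau w$ and integrate $|\tau|^{-4-d}$ over $|\tau|\ge|\xi|/C$. This part is at most $C\int_{|\xi|\ge c}|\xi|^{-d-3}|\mathcal F\nu(\xi)|^2d\xi$.

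For $|\tau|\le1$, test $\nu$ against $e^{-\mathrm i\tau w\cdot x}$ times a fixed cutoff. This gives $|\mathcal F\nu(\tau w)|\le C\|\nu\|_{H^{-s}}$. ∎

### A.2 Backprojection

Let $E$ be a uniformly distributed $k$-dimensional subspace of $\mathbb R^d$, with orthogonal projection $\pi_E$. For a wavelet generator $\psi$, put
$$T_E\psi(x)=\frac{|\mathbb S^{d-1}|}{(2\pi)^d|\mathbb S^{k-1}|}\int_E|\xi|^{d-k}\,\mathcal F\psi(\xi)\,e^{\mathrm i\xi\cdot x}\,d\xi.$$
This real function depends on $x$ only through $\pi_Ex$. It is the $k$-plane version of the vaguelettes of Donoho (1995).

**Lemma A.2.** *We have $\mathbb E\,T_E\psi=\psi$. For all $x,x'\in\mathbb R^d$ and all finite nonempty $H\subset\mathbb Z^d$,*
$$\sum_{\mathbf m\in H}\mathbb E|T_E\psi(x-\mathbf m)|^2\le C|H|^q,$$
$$\sum_{\mathbf m\in H}\mathbb E|T_E\psi(x-\mathbf m)-T_E\psi(x'-\mathbf m)|^2\le C|H|^q\min\{1,|x-x'|^2\}.$$

*Proof.* The identity follows from polar coordinates and Fourier inversion. If $k=d$, then $T_E\psi=\psi$, and the bounds hold because $\psi$ is Lipschitz with compact support.

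Let $k<d$. All derivatives of $\mathcal F\psi$ are $\mathcal O((1+|\xi|)^{-d-3})$. Near zero, the derivatives of $|\xi|^{d-k}$ up to order $d-1$ are $\mathcal O(|\xi|^{1-k})$, which is integrable on $E$. Hence $|\xi|^{d-k}\mathcal F\psi$ and $\xi|\xi|^{d-k}\mathcal F\psi$ have integrable weak derivatives on $E$ up to order $d-1$, uniformly in $E$. Integration by parts gives
$$|T_E\psi(x)|+|\nabla T_E\psi(x)|\le C(1+|\pi_Ex|)^{-(d-1)}.$$

The ratio $|\pi_Ex|^2/|x|^2$ has the $\mathrm{Beta}(k/2,(d-k)/2)$ law, so $\mathbb P(|\pi_Ex|\le t)\le C(t/|x|)^k$. Since $2(d-1)>k$, summation over dyadic $t$ yields
$$\mathbb E(1+|\pi_Ex|)^{-2(d-1)}\le C(1+|x|)^{-k}.$$
The sum $\sum_{\mathbf m\in H}(1+|x-\mathbf m|)^{-k}$ is largest when $H$ consists of the lattice points nearest to $x$. It is then at most $C|H|^q$. This proves the first bound.

The second bound follows from the gradient estimate if $|x-x'|\le1$, and from the first bound otherwise. ∎

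### A.3 Thresholding

The next lemma combines the median of means (Nemirovski and Yudin, 1983) with hard thresholding. As in Delyon and Juditsky (1996), a logarithm is paid only beyond the critical scale. The individual variances need not be known.

**Lemma A.3.** *Let $0\le q<1$, and let $\zeta\in\mathbb R^D$ be a random vector with mean $v$ such that*
$$\sum_\lambda|v_\lambda|\le1,\qquad\sum_{\lambda\in H}\mathbb E\zeta_\lambda^2\le|H|^q\quad\text{for all nonempty }H.$$
*For $0<t<1$, there is an estimator, depending only on $D,q,t$, with $\mathbb E|\hat v-v|^2\le Ct$. The number of independent copies of $\zeta$ that it uses is at most*
$$Ct^{-1}\min\{D,t^{-1}\}^q\log(2+Dt).$$

*Proof.* If $Dt\le1$, average $\lceil D^q/t\rceil$ copies.

Otherwise let $J\ge3$ be the least odd integer with $2^J\ge Dt$. Form $J$ groups of $n_0=\lceil16t^{-1-q}\rceil$ copies. Let $\tilde v_\lambda$ be the median of the group means, and set $\hat v_\lambda=\tilde v_\lambda\mathbf 1_{\{|\tilde v_\lambda|>2t\}}$.

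Put $\sigma_\lambda^2=\mathbb E\zeta_\lambda^2/n_0$. Chebyshev's inequality and a union bound over sets of at least $J/2$ groups give $\mathbb P(|\tilde v_\lambda-v_\lambda|>x)\le(2\sigma_\lambda/x)^J$. Integration yields $\mathbb E|\tilde v_\lambda-v_\lambda|^2\le12\sigma_\lambda^2$ and
$$\mathbb E\big[|\tilde v_\lambda-v_\lambda|^2\mathbf 1_{\{|\tilde v_\lambda-v_\lambda|>t\}}\big]\le3t^22^{-J}\qquad\text{if }4\sigma_\lambda\le t.$$

Let $H_1=\{\lambda:4\sigma_\lambda>t\}$. If it is nonempty, then $|H_1|t^2/16\le|H_1|^q/n_0$. Thus $|H_1|\le1/t$. The set $H_2=\{\lambda:|v_\lambda|>t\}$ also has at most $1/t$ elements.

On $H=H_1\cup H_2$ we use $|\hat v_\lambda-v_\lambda|\le|\tilde v_\lambda-v_\lambda|+2t$. These coordinates contribute at most $24(2/t)^q/n_0+16t\le Ct$.

Outside $H$, either $\hat v_\lambda=0$, with squared error at most $t|v_\lambda|$, or $\hat v_\lambda=\tilde v_\lambda$ and $|\tilde v_\lambda-v_\lambda|>t$. These coordinates contribute at most $t+3Dt^22^{-J}\le4t$. ∎

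### A.4 Standard inequalities

Let $\theta$ be uniform on $\{-1,1\}^M$.

- **Khintchine.** For $a\in\mathbb R^M$, $\mathbb E|\theta\cdot a|\ge|a|/\sqrt2$.
- **Talagrand (1995).** If $f:\mathbb R^M\to\mathbb R$ is convex and $\sigma$-Lipschitz, then $\mathbb P(|f(\theta)-\mathbb Ef(\theta)|\ge t)\le Ce^{-ct^2/\sigma^2}$, with absolute constants.
- **Fano** (see Duchi and Wainwright, 2013). Let $\mathcal T$ be a random element and $I(\theta;\mathcal T)$ the mutual information. Suppose that an event defined by $(\theta,\mathcal T)$ has probability at most $\varrho<1$ under the product of the marginals. Then its probability under the joint law is at most $(I(\theta;\mathcal T)+\log2)/\log(1/\varrho)$.

We also use the wavelet characterization of $H^s$ (Meyer, 1992). The squared norm $\|g\|_{H^s}^2$ is equivalent to $\sum_j2^{2js}\sum_\lambda|\langle g,2^{jd/2}\psi_\lambda\rangle|^2$, where the inner sum runs over scale $j$, and the wavelet series converges in $H^s$.

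## Appendix B. Proofs

### B.1 Upper bounds

**Proof of Lemma 2.4.** Let $g\in H^s$. Since $s>d/2$, the wavelet series of $\chi g$ converges uniformly, and it involves only the sets $\Lambda_j$. Therefore
$$\int\chi g\,d(\mu_l-\hat\mu_l)=\sum_j\sum_{\lambda\in\Lambda_j}\langle\chi g,2^{jd/2}\psi_\lambda\rangle\,2^{jd/2}(v_{l,j}-\hat v_{l,j})_\lambda.$$
Cauchy–Schwarz and $\|\chi g\|_{H^s}\le C\|g\|_{H^s}$ give
$$\|\chi(\mu_l-\hat\mu_l)\|_{H^{-s}}\le C\sum_j2^{-3j/2}|v_{l,j}-\hat v_{l,j}|.$$
Now apply Lemma A.1 to (2.2), and use that $\sum_l\mathbb E\hat Y_l$ converges to $\bar P$ uniformly on $Y$. ∎

**Proof of Theorem 2.5(b).**

*Step 1: one block.* Put $a_{l,j}=\min\{1,2^jh_l^{\beta/2}\}$. Take a fresh path and an independent subspace $E$. Query an orthonormal basis of $E$ on levels $l$ and $l-1$. The answers determine
$$\zeta_\lambda=T_E\psi(2^jX_l-\mathbf m)-T_E\psi(2^jX_{l-1}-\mathbf m),\qquad\lambda\in\Lambda_j.$$
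Here and below, terms with index $l-1$ are omitted for $l=0$.

For $l\ge1$ we have $\mathbb E\min\{1,4^j|X_l-X_{l-1}|^2\}\le Ca_{l,j}^2$, and $a_{0,j}=1$. Lemma A.2 therefore gives
$$\mathbb E\zeta=v_{l,j},\qquad\sum_{\lambda\in H}\mathbb E\zeta_\lambda^2\le Ca_{l,j}^2|H|^q.$$
The generators are Lipschitz and their translates have bounded overlap, so also $\sum_\lambda|(v_{l,j})_\lambda|\le Ca_{l,j}$.

Apply Lemma A.3 to $\zeta/(Ca_{l,j})$. For $0<t<1$ we obtain
$$\mathbb E|\hat v_{l,j}-v_{l,j}|^2\le Ca_{l,j}^2t\tag{B.1}$$
at a cost of at most
$$C2^lt^{-1}\min\{2^{jd},t^{-1}\}^q\log(2+2^{jd}t).\tag{B.2}$$
For $t\ge1$, the estimate $\hat v_{l,j}=0$ satisfies (B.1) at no cost.

We estimate $x_l$ together with the block $(l,0)$. If $t<1$, average $\lceil1/t\rceil$ copies of $(d/k)\pi_E(X_l-X_{l-1})$, which has mean $x_l$ and second moment at most $Ca_{l,0}^2$. If $t\ge1$, take $\hat x_l=0$. The same error and cost bounds hold.

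*Step 2: the most expensive block.* The allocation over two indices follows the idea of multi-index Monte Carlo (Haji-Ali et al., 2016). Let $L=\log_2(1/\epsilon)$. For real $l,j\ge0$, define
$$\omega(l,j)=2L-3j-(\beta l-2j)^+,\qquad F(l,j)=l+\omega+q\min\{dj,\omega\}.$$
Then $2^{-3j}a_{l,j}^22^{-\omega}=\epsilon^2$. For $t=2^{-\omega}$, the bound (B.2) is $C2^F$ times its logarithmic factor.

The line $\beta l=2j$ and the broken line $dj=\omega$ divide $\Omega=\{l,j\ge0:\omega\ge0\}$ into convex polygons on which $F$ is affine. With $j_*=2L/(d+3)$, their vertices and the values of $F$ are as follows.

| $(l,j)$ | $F(l,j)$ |
|---|---|
| $(0,0)$ | $2L$ |
| $(2L/\beta,0)$ | $2L/\beta$ |
| $(2j_*/\beta,j_*)$ | $p_*L$ |
| $(0,j_*)$ | $(2d-k)j_*$ |
| $(4L/(3\beta),2L/3)$ | $4L/(3\beta)$ |
| $(0,2L/3)$ | $0$ |

Each of the last three values is strictly smaller than one of the first three. Hence $\max_\Omega F=pL$.

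Fix a maximizing vertex, and let $\delta(l,j)$ be the distance to it. Every point of $\Omega$ is a convex combination of the vertices of its polygon, and $\Omega$ has diameter at most $CL$. Thus
$$F\le pL-c_1\delta\quad\text{on }\Omega,\tag{B.3}$$
where $c_1>0$ is independent of $L$ if the maximizing vertex is unique, and $c_1=0$ otherwise.

*Step 3: summation.* For the block $(l,j)$, choose $t=2^{-\omega}(1+\delta)^{-6}$. By Lemma 2.4, (B.1) and Minkowski's inequality, the root mean square error is at most
$$C\epsilon\sum_{l,j}(1+\delta(l,j))^{-3}\le C\epsilon.$$

Only blocks with $t<1$, that is, with $\omega>-6\log_2(1+\delta)$, incur a cost. The function $2L-\omega$ is positively homogeneous in $(l,j)$ and comparable to $l+j$. Consequently each such block has $\delta\le CL$. Scaling it towards the origin shows that it lies within distance $C\log(2+\delta)$ of $\Omega$. Since $F$ and $\delta$ are Lipschitz, (B.3) gives
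$$F\le pL-c_1\delta+C\log(2+\delta)$$
for these blocks.

At the first three vertices $dj-\omega\le0$, so the logarithm in (B.2) is at most $C(1+\delta)$. The total cost is therefore at most
$$C\epsilon^{-p}\sum_{l,j:\ \delta\le CL}2^{-c_1\delta}(1+\delta)^C.$$
The sum is bounded if $c_1>0$, and it is at most $CL^C$ otherwise. Replacing $\epsilon$ by $\epsilon/C$ completes the proof. ∎

**Proof of the upper bound in Proposition 2.3.** Take the least $l$ with $h_l^{\beta/2}\le\epsilon$. The bias is at most $C\epsilon$, and each path costs at most $C\epsilon^{-2/\beta}$.

Since $\mathbb E|X_l|^2\le4R^2$, the construction for level zero applies with $X_l$ in place of $X_0$. Steps 2 and 3 then involve only the piecewise affine function $F(0,j)$, whose vertex values are $2L$, $(2d-k)j_*$ and $0$. The first two coincide exactly when $k=d-3$. The number of paths is thus at most $C\epsilon^{-\max\{2,(4d-2k)/(d+3)\}}$, with an additional factor $L^C$ in that case. ∎

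### B.2 The hard models

Let $(w_0,K_0)$ be the centre of $Y$, and let $Y'$ be the concentric box with half the side lengths. Put
$$z_0=K_0w_0/|w_0|^2,\qquad Q_a=z_0+[-ar_0,ar_0]^d\quad(a=1,2,3).$$
Choose $r_0>0$ so small that $Q_3\subset(0,\infty)^d$ and
$$(w,w\cdot z)\in Y'\qquad\text{whenever }|w-w_0|\le r_0,\ z\in Q_3.\tag{B.4}$$
Set $R_0=\max\{1,\max_{z\in Q_3}|z|\}$.

The construction has three parameters: a sufficiently large real number $N$, an amplitude $\kappa\in(0,1]$ and a level $l_*\ge0$. Let $z_1,\dots,z_M$ be the points of $z_0+(4/N)\mathbb Z^d$ for which the ball $D_i$ of radius $1/N$ around $z_i$ lies in $Q_1$. Then $cN^d\le M\le CN^d$.

Let $\mathbf e$ be the first unit vector. Put $\phi(z)=(z\cdot\mathbf e)\phi_0(z)$, where $\phi_0$ is a nonzero smooth radial function with values in $[0,1]$, supported in the open unit ball. For $\theta\in\{-1,1\}^M$, define
$$b_\theta(z)=\kappa\sum_{i=1}^M\theta_i\,\phi(N(z-z_i)).$$
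Let $Z$ be uniform on $Q_2$, and let $G$ be an independent standard normal variable. The model is
$$B=G+b_\theta(Z),\qquad X=Z+\frac{\tanh B}{N}\,\mathbf e,\qquad X_l=\begin{cases}Z,&l<l_*,\\X,&l\ge l_*.\end{cases}\tag{B.5}$$
We write $\bar P_\theta$ for its price map. We have $X\in Q_3$ and $|X-Z|\le1/N$. Hence the model belongs to $\mathcal M_\beta$ whenever $l_*\le\lceil(2/\beta)\log_2N\rceil$.

**Realization by an SDE.** Put $\tau=h_{l_*}$ and $z(u)=z_0+2r_0(2\Phi(u)-1)$, with the normal distribution function $\Phi$ applied componentwise. For independent Brownian motions $W$ in $\mathbb R^d$ and $W'$ in $\mathbb R$, consider on $[0,2]$
$$dU=\mathbf 1_{[0,1)}(t)\,dW,\qquad dB=\mathbf 1_{[2-\tau,2)}(t)\big(\tau^{-1}b_\theta(z(U))\,dt+\tau^{-1/2}dW'\big),\tag{B.6}$$
started at zero, and set $X=z(U(2))+N^{-1}\tanh(B(2))\,\mathbf e$.

The noise is additive, so the Euler and Milstein schemes coincide. They are exact for $U$ on every level. For $l<l_*$, no step starts in $[2-\tau,2)$, and the scheme leaves $B$ at zero. For $l\ge l_*$, it is exact for $B$ as well. This gives (B.5).

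The next two lemmas show that the price maps are well separated and that each path says little about $\theta$. Their constants do not depend on $N$, $\kappa$ or $l_*$. In both, $\theta$ is uniformly distributed.

**Lemma B.1.** *There is $c_0>0$ such that, for all sufficiently large $N$ and every $f\in L^1(Y)$,*
$$\mathbb P\big(\|f-\bar P_\theta\|_{L^1(Y)}\le c_0\kappa N^{-s}\big)\le e^{-cN^d}.$$

*Proof.* *The contribution of one sign.* Let $\mathsf n$ be the standard normal density. The density of $X$ is the sum of a function independent of $\theta$ and of $\sum_i\theta_iu(N(x-z_i))$, where
$$u(x)=\frac1{2|Q_2|}\int_{\mathbb R}\Big[\mathsf n\big(t-\kappa\phi(x-\mathbf e\tanh t)\big)-\mathsf n\big(t+\kappa\phi(x-\mathbf e\tanh t)\big)\Big]dt.$$
The function $u$ is supported in $\{|x|<2\}$ and satisfies $|u|\le C\kappa$.

Put $\vartheta_z=\tanh(G+\kappa\phi(z))$. By the symmetry of $G$, every continuous function $\Psi$ satisfies
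$$\int\Psi u\,dx=\frac1{2|Q_2|}\int_{|z|\le1}\mathbb E\big[\Psi(z+\vartheta_z\mathbf e)-\Psi(z-\vartheta_z\mathbf e)\big]dz.$$
The function $g(a)=\mathbb E\tanh(G+a)$ is odd, with $g'\ge c$ on $[-1,1]$, and $\phi$ is odd in the first coordinate. It follows that $\int u\,dx=0$ and $\int xu\,dx=0$. For the weights $w$ occurring in $Y$, it also follows that
$$\int(w\cdot x)^2u\,dx=\frac{2w_1^2}{|Q_2|}\int(z\cdot\mathbf e)\,g(\kappa\phi(z))\,dz\ge c\kappa.$$

Hence $\gamma_w(t)=\int(t+w\cdot x)^+u(x)\,dx$ vanishes for $|t|\ge2|w|$, and
$$\int\gamma_w\,dt=\frac12\int(w\cdot x)^2u\,dx\ge c\kappa.$$
We have $\bar P_\theta=g_0+\sum_i\theta_ig_i$, where $g_0$ is independent of $\theta$ and
$$g_i(w,K)=N^{-d-1}\gamma_w\big(N(w\cdot z_i-K)\big).$$

*Removing low frequencies.* Let $m=\lceil s\rceil$ and $\Delta f(w,K)=f(w,K)-f(w,K-w_1/N)$. For large $N$,
$$\|\Delta^mf\|_{L^1(Y')}\le2^m\|f\|_{L^1(Y)}.\tag{B.7}$$
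The function $\Delta^mg_i$ has the same form as $g_i$, with $\gamma_w$ replaced by
$$\tilde\gamma_w(t)=\sum_{a=0}^m(-1)^a\binom ma\gamma_w(t+aw_1).$$
This function is supported in $[-C,C]$, and $\int t^m\tilde\gamma_w\,dt=m!\,w_1^m\int\gamma_w\,dt$. Thus $\|\tilde\gamma_w\|_{L^1(\mathbb R)}\ge c\kappa$. By (B.4),
$$\|\Delta^mg_i\|_{L^1(Y')}\ge c\kappa N^{-d-2}.$$

At a given $(w,K)$, the value $\Delta^mg_i$ vanishes unless $|w\cdot z_i-K|\le C/N$. This holds for at most $CN^{d-1}$ indices. Khintchine's inequality and Cauchy–Schwarz therefore give
$$\mathbb E\Big\|\sum_i\theta_i\Delta^mg_i\Big\|_{L^1(Y')}\ge cN^{-(d-1)/2}\sum_i\|\Delta^mg_i\|_{L^1(Y')}\ge c\kappa N^{-s}.\tag{B.8}$$

*Concentration.* Applying $\Delta^m$ to the price map of a signed measure multiplies the Fourier transform of that measure by $(1-e^{-\mathrm i\xi_1/N})^m$. This factor has modulus at most $C(|\xi|/N)^s$. The functions $u(N(\cdot-z_i))$ have disjoint supports. Lemma A.1 thus gives, for $a\in\mathbb R^M$,
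$$\Big\|\sum_ia_i\Delta^mg_i\Big\|_{L^1(Y')}\le CN^{-s}\Big\|\sum_ia_iu(N(\cdot-z_i))\Big\|_{L^2}\le C\kappa N^{-s-d/2}|a|.$$

So $a\mapsto\|\Delta^m(f-g_0-\sum_ia_ig_i)\|_{L^1(Y')}$ is convex and $C\kappa N^{-s-d/2}$-Lipschitz. Its mean at $a=\theta$ is at least the left-hand side of (B.8), because $\theta$ and $-\theta$ have the same law. By Talagrand's inequality, it falls below half the bound in (B.8) with probability at most $Ce^{-cN^d}$. Now (B.7) gives the claim for large $N$. ∎

Call a path *refined* if it is queried on some level $l\ge l_*$. Let $\mathcal T$ be the record of the learner's randomness, queries and answers.

**Lemma B.2.** *Suppose that a $k$-learner refines at most $\bar n$ paths in expectation, for every $\theta$. Then*
$$I(\theta;\mathcal T)\le C\bar n\,\kappa^2N^{k-d}.$$

*Proof.* We enlarge the record: a query $(n,l,w)$ reveals $w\cdot Z^{(n)}$ and, if $l\ge l_*$, also $B^{(n)}$. The original answer is a function of these values.

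After relabelling, the paths are first used in the order of their indices. It suffices to bound the information in the first $J$ steps uniformly in $J$, since mutual information is continuous along increasing $\sigma$-fields. Only the first $J$ paths are then involved.

Let $\mathcal R$ be the set of refined paths. Let $A_n$ be the affine subspace determined by the revealed values $w\cdot Z^{(n)}$. Its dimension is at least $d-k$.

*The likelihood.* Let $\mathbb P_0$ be the law with $b_\theta$ replaced by zero. Under $\mathbb P_0$ and given the record, the $Z^{(n)}$ and the unrevealed $B^{(n)}$ are independent. Each $Z^{(n)}$ is uniform on $A_n\cap Q_2$, and each unrevealed $B^{(n)}$ is standard normal. This follows by induction on the steps: each query is determined by the past and concerns one path, and by Fubini's theorem a uniform law conditioned on a linear functional is uniform on the slice.

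For one path, the density of $\mathbb P_\theta$ with respect to $\mathbb P_0$ is
$$\ell_\theta(Z,B)=\exp\big(b_\theta(Z)B-b_\theta(Z)^2/2\big).$$
Taking conditional expectations shows that the record has density $\prod_{n\in\mathcal R}\bar\ell_{n,\theta}$, where $\bar\ell_{n,\theta}$ is the average of $\ell_\theta(\cdot,B^{(n)})$ over $A_n\cap Q_2$.

Let $\theta^i$ be $\theta$ with its $i$th sign reversed. Put $\rho_{n,i}=\bar\ell_{n,\theta^i}/\bar\ell_{n,\theta}$ for $n\in\mathcal R$, and $\rho_{n,i}=1$ otherwise. The product formula also holds when only path $n$ is generated with $\theta^i$, so $\mathbb E_\theta\rho_{n,i}=1$. The Kullback–Leibler divergence between the laws of the record under $\theta$ and $\theta^i$ is therefore
$$\mathrm{KL}(\theta,\theta^i)=\sum_n\mathbb E_\theta[\rho_{n,i}-1-\log\rho_{n,i}]\le\sum_n\mathbb E_\theta\frac{(\rho_{n,i}-1)^2}{\rho_{n,i}}.\tag{B.9}$$

*The contribution of one path.* Let $f_{n,i}$ be the fraction of $A_n\cap Q_2$ that lies in $D_i$. If $A_n$ meets $D_i\subset Q_1$, then $A_n\cap Q_2$ contains a ball of radius $r_0$ in $A_n$. Hence $f_{n,i}\le(r_0N)^{k-d}$. Since $\sum_if_{n,i}\le1$,
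$$\sum_if_{n,i}^2\le(r_0N)^{k-d}.$$

Put $\Gamma_n=\exp(|B^{(n)}|+1)$. All values of $\ell_\theta(\cdot,B^{(n)})$ and $\ell_{\theta^i}(\cdot,B^{(n)})$ are at least $1/\Gamma_n$, and the two functions differ by at most $\kappa\Gamma_n^2\mathbf 1_{D_i}$. For $n\in\mathcal R$ this gives
$$\frac{(\rho_{n,i}-1)^2}{\rho_{n,i}}=\frac{(\bar\ell_{n,\theta^i}-\bar\ell_{n,\theta})^2}{\bar\ell_{n,\theta^i}\,\bar\ell_{n,\theta}}\le\kappa^2\Gamma_n^6f_{n,i}^2.$$

No answer depends on $G^{(n)}$ before path $n$ is refined. The event $\{n\in\mathcal R\}$ is thus independent of $G^{(n)}$. As $|B^{(n)}|\le|G^{(n)}|+1$, we obtain $\mathbb E_\theta[\Gamma_n^6\mathbf 1_{\{n\in\mathcal R\}}]\le C\,\mathbb P_\theta(n\in\mathcal R)$. Summing (B.9) over $i$ gives
$$\sum_i\mathrm{KL}(\theta,\theta^i)\le C\bar n\,\kappa^2N^{k-d}.$$

Finally, independence of the signs and convexity of the divergence yield
$$I(\theta;\mathcal T)\le\sum_iI\big(\theta_i;\mathcal T\mid(\theta_{i'})_{i'\ne i}\big)\le\tfrac12\,\mathbb E\sum_i\mathrm{KL}(\theta,\theta^i).\qquad∎$$

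### B.3 Lower bounds

Fano's inequality and Lemmas B.1 and B.2 show that, for uniform $\theta$, every $k$-learner satisfies
$$\mathbb P\big(\|\hat{\mathcal N}-\bar P_\theta\|_{L^1(Y)}\le c_0\kappa N^{-s}\big)\le C\big(\bar n\,\kappa^2N^{k-2d}+N^{-d}\big).\tag{B.10}$$
By (2.1), a learner with accuracy $\epsilon$ has error at most $2\epsilon$ with probability at least $3/4$. Hence, if $2\epsilon=c_0\kappa N^{-s}$ and $N$ is large, accuracy $\epsilon$ on the models (B.5) requires
$$\bar n\ge c\,\kappa^{-2}N^{2d-k}.\tag{B.11}$$

**Proof of Theorem 2.5(a) and (c).** We treat the three terms of $p$ in turn.

*The intermediate level.* Take $\kappa=1$, $N=(c_0/(2\epsilon))^{1/s}$ and $l_*=\lceil(2/\beta)\log_2N\rceil$. By (B.11), for some $\theta$ the learner refines at least $cN^{2d-k}$ paths in expectation. Each of them is queried at a step-width $h_l\le N^{-2/\beta}$. This proves (c), and the cost is at least $cN^{2d-k+2/\beta}\ge c\epsilon^{-p_*}$.

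*The coarsest level.* Let $X_l=X\in\{0,z_0\}$ for all $l$, with $\mathbb P(X=z_0)=\frac12\pm C_1\epsilon$. For a large constant $C_1$, the two price maps are more than $4\epsilon$ apart. The learner thus distinguishes the two models with error probabilities at most $1/4$, so the divergence between the laws of its record is at least $c$. Reveal each path completely at its first use. By the chain rule, the divergence is at most $C\epsilon^2$ times the expected number of paths. That number is therefore at least $c\epsilon^{-2}$.

*The finest level.* Compare two deterministic models. In the first, $X=X_l=z_0$. In the second, $X=z_0+C_1\epsilon\,\mathbf e$, with $X_l=z_0$ if $h_l^{\beta/2}\ge C_1\epsilon$ and $X_l=X$ otherwise. Both belong to $\mathcal M_\beta$, and for large $C_1$ their price maps are more than $4\epsilon$ apart.

Run the learner on both with the same randomness. If it never queries a level with $h_l^{\beta/2}<C_1\epsilon$, it returns the same output twice and has error above $2\epsilon$ on one of the models. Hence it queries such a level with probability at least $1/2$, and its cost is at least $c\epsilon^{-2/\beta}$. ∎

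**Proof of the lower bound in Proposition 2.3.** By the last argument, the fixed level satisfies $h_l^{-1}\ge c\epsilon^{-2/\beta}$. The worst-case expected number of paths is at least $c\epsilon^{-2}$, by the second argument. It is also at least $c\epsilon^{-(4d-2k)/(d+3)}$, by (B.11) with $\kappa=1$ and $l_*=0$. Multiplying the number of paths by their cost gives the claim. ∎

**Proof of Corollary 3.1.** Use (B.6) with $l_*=0$ and $\kappa=N^{-r}$, for all large $N$ and all $\theta$. Then $\tau=1$, the scheme is exact on every level, and the derivatives of $b_\theta$ up to order $r$ are bounded uniformly in $N$ and $\theta$. Choose $N$ with $2\epsilon=c_0N^{-r-s}$. By (B.11), the cost is at least $cN^{2d-k+2r}$, which is the stated bound. ∎

**Proof of Corollary 3.2.** For $i\ge i_0$, with $i_0$ large, choose probabilities $\alpha_i$ proportional to $i^{-2}$. Define $N_i$ by $c_0\alpha_iN_i^{-s}=i2^{-i}$.

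Consider the mixture in which a path follows, with probability $\alpha_i$, the model (B.5) with $N=N_i$, $\kappa=1$, $l_*=\lceil(2/\beta)\log_2N_i\rceil$ and signs $\theta^{(i)}$. The conditions in Definition 2.1 are preserved under mixtures, so this model belongs to $\mathcal M_\beta$. Draw all signs independently and uniformly.

Condition on the signs of the components other than $i$. We turn $\mathcal A_i$ into a $k$-learner for component $i$. The new learner draws the component of each path itself and simulates the other components. It subtracts their known contribution from the output and divides by $\alpha_i$. In expectation it refines at most $\mathcal O(2^{ip'}N_i^{-2/\beta})$ paths.

By (B.10), the probability that $\mathcal A_i$ has error at most $i2^{-i}$, averaged over all signs, is
$$\mathcal O\big(2^{ip'}N_i^{-sp_*}+N_i^{-d}\big).$$
Since $N_i^s$ is a constant multiple of $2^ii^{-3}$ and $p'<p_*$, these bounds are summable. By Tonelli's theorem, for almost every choice of signs the corresponding probabilities are summable and hence tend to zero. Any such choice gives the required model. ∎
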